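\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\def\S{\mathbf{S}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\C{\mathbf{C}}
\def\E{\mathbf{E}}
\def\F{\mathbf{F}}
\def\G{\mathbf{G}}
\def\K{\mathbf{K}}
\def\Q{\mathbf{Q}}
\def\Y{\mathbf{Y}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

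\title{\bf Semidefinite approximations of polynomial images of non-compact semi-algebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\S\subset\R^n$ be a basic closed semi-algebraic set, $f:\R^n\to\R^m$ a polynomial map and $\B\subset\R^m$ a compact window such as a ball or a box. We study outer approximations of $\F=f(\S)\cap\B$ by superlevel sets of one polynomial. For compact $\S$, Magron, Henrion and Lasserre gave two convergent semidefinite hierarchies, and they left the non-compact case open. Both hierarchies can fail when $\S$ is a half-space. We add to their certificates the stationarity equations of an explicit penalty function, and prove that the resulting hierarchy converges with no assumption on $\S$ or $f$. With polynomials of degree $2r$, the $L_1$ error and the excess volume are $O(1/r)$, and the $L_1$ rate is optimal. The degree in the eliminated variables can be kept at an explicit constant, so the programs have size $O(r^m)$ instead of $O(r^{n+m})$. A variant converges in the Hausdorff distance.
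\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $f=(f_1,\dots,f_m):\R^n\to\R^m$ be a polynomial map and let
\begin{equation}
\label{eq:S}
\S:=\{\x\in\R^n : g_1(\x)\geq0,\dots,g_s(\x)\geq0\}
\end{equation}
be a basic closed semi-algebraic set, possibly unbounded. We observe $f(\S)$ through a compact window
\begin{equation}
\label{eq:B}
\B:=\{\y\in\R^m : b_1(\y)\geq0,\dots,b_{s'}(\y)\geq0\},
\end{equation}
and we want to enclose the set
\[
\F:=f(\S)\cap\B
\]
tightly in a superlevel set of one polynomial of prescribed degree. When $f$ is a projection, this is approximate elimination of existential quantifiers with no bound on the quantified variables.

Magron, Henrion and Lasserre~\cite{MHL} solved this problem for compact $\S$, building on~\cite{Las15} and~\cite{HLS}. Their Method~1 approximates $-\dist(\cdot,\F)^2$ from above, and their Method~2 approximates the indicator function $\mathbf 1_\F$ from above. They prove convergence in $L_1$ norm and in volume, without a rate~\cite[Theorems 3.3 and 4.4]{MHL}. The proofs need a ball constraint in~\eqref{eq:S}, and nonempty interior for $\S$, respectively for $\F$ and $\B\setminus\F$. Their conclusion raises the question of non-compact sets.

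Intersecting $\S$ with a large ball does not answer this question, because it can remove part of $\F$. The set $\F$ need not even be closed, as the projection of the hyperbola $x_1x_2=1$ shows. Omitting the ball constraint does not answer it either: in Example~\ref{ex:half}, $\S$ is a half-space and both methods return all of $\B$ at every order.

The later work that we know concerns neighboring problems. For the volume of an explicitly described compact set, Korda and Henrion~\cite{KH} obtained the rate $O(1/\log\log r)$. Schlosser, Tacchi and Lazarev~\cite{STL} improved it to a power of $1/r$ whose exponent deteriorates with the dimension and with a {\L}ojasiewicz exponent. Henrion and Lasserre~\cite{HL} obtained $O(1/r)$ and geometric rates for quasi-homogeneous sublevel sets, using Stokes identities. Gaussian measures of unbounded sets are computed in~\cite{Las17}, again for explicitly described sets. A single polynomial can be minimized over an unbounded set by means of denominators or homogenization~\cite{MLM,HNY}, or by adding first-order conditions~\cite{NDS,Schw,HP}. These methods use a perturbation of the objective or hypotheses such as attainment, regularity of the constraints or good behavior at infinity. Our problem calls for one certificate that covers all the fibers of $f$, including the singular and the unbounded ones.

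\paragraph*{Contribution and general methodology}
We modify the lifted form of Method~2 by allowing further terms in the certificate. These terms have free multipliers, so they create no new semidefinite block. The modified hierarchy has the following properties for \emph{every} $\S$ and $f$.
\begin{enumerate}
\item It yields polynomials $w_r\geq\mathbf 1_\F$ of degree at most $2r$ and sets $\F_r=\{\y\in\B:w_r(\y)\geq1\}\supset\F$ with
\[
\vol(\F_r\setminus\F)\leq\|w_r-\mathbf 1_\F\|_{L_1(\B)}=O(1/r).
\]
In general no polynomials of that degree have a better $L_1$ rate (Theorem~\ref{th:main}).
\item Only the degree in $\y$ has to grow. The degree in the other variables can be fixed in terms of $n$, $s$ and the degrees of the data.
\item Applied to an epigraph, it gives the conclusions of Method~1 and also convergence in the Hausdorff distance (Theorem~\ref{th:dist}).
\end{enumerate}

The added terms restrict each fiber of $f$ to the limits of critical points of a penalty function. We show that this forces each $x_i$ to satisfy an algebraic equation over $\R[\y]$. Multiplying $x_i$ by the leading coefficient of its equation gives a bounded variable. We thus obtain a compact set whose projection exceeds $\F$ by at most a hypersurface. This set is used in the proof and is never computed.

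Several ingredients are borrowed. Deformation by high powers of the variables is standard in the critical point method~\cite{BPR} and was used for unconstrained minimization in~\cite{HJ,JL}. Taking an extreme coefficient of a deformed determinant is the idea of Canny's generalized characteristic polynomial~\cite{Canny}. Jackson kernels are used for sums of squares in~\cite{LS}, and high degree corrections in~\cite{LN}. Our rate relies on the recent effective Positivstellensatz of Zhao and Gan~\cite{ZG}. Convergence itself needs only the theorems of Putinar and Schm\"udgen.

\paragraph*{Structure of the paper}
Section~\ref{sec:prelim} fixes notation and states the results that we quote. Section~\ref{sec:cert} introduces the certificates and the compact model. Sections~\ref{sec:ind} and~\ref{sec:dist} treat the indicator function and the distance function of $\F$. Section~\ref{sec:compl} discusses the size of the programs, and Section~\ref{sec:ex} gives examples.

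\section{Notation and Definitions}
\label{sec:prelim}
We write $\R_{2r}[\y]$ for the polynomials of degree at most $2r$, $\Sigma[\y]$ for the sums of squares (SOS), and $\Sigma_r[\y]:=\Sigma[\y]\cap\R_{2r}[\y]$. The norm $\|\cdot\|$ is Euclidean. Constants in $O(\cdot)$ may depend on $f$, \eqref{eq:S} and~\eqref{eq:B}.

Let a set $\K$ be described by polynomial inequalities $\gamma_j\geq0$ and equations $\gamma_i'=0$. Its truncated quadratic module $\Q_r(\K)$ consists of the sums $\sigma_0+\sum_j\sigma_j\gamma_j+\sum_i\lambda_i\gamma_i'$, where the $\sigma_j$ are SOS, the $\lambda_i$ are polynomials and each summand has degree at most $2r$. The description is \emph{Archimedean} if some $\Q_r(\K)$ contains a constant minus the squared norm of the vector of variables.

Our only standing assumption concerns the window.

\begin{assumption}
\label{hyp:B}
One has $b_1=R^2-\|\y\|^2$ for some $R>0$, and the moments $\int_\B\y^\beta d\y$ are available.
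\end{assumption}

\paragraph*{Positivity certificates}
By Putinar's theorem~\cite{Put}, a polynomial that is positive on a set $\K$ with an Archimedean description lies in some $\Q_r(\K)$. By Schm\"udgen's theorem~\cite{Schm}, the same holds when $\K$ is compact and described by equations and a single inequality. We use the following degree bound.

\begin{theorem}[{\cite[Theorem 1.1]{ZG}}]
\label{th:ZG}
Fix an Archimedean description of $\K$ and a family of polynomials with bounded degrees and bounded coefficients. There is a constant $C$ such that, for $0<\epsilon\leq1$, every member $q$ of the family with $q\geq\epsilon$ on $\K$ lies in $\Q_\ell(\K)$ for some $\ell\leq C\epsilon^{-1/2}\log^2(2/\epsilon)$.
\end{theorem}

The same order is announced, with a formal verification, in~\cite{Blo}. In~\cite{ZG} the set $\K$ is nonempty. If it is empty, Putinar's theorem gives a certificate for $-1$, and the statement follows from $4q=(q+1)^2-(q-1)^2$.

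\paragraph*{Tubes and averages}
Let $V\subset\R^m$ be a real algebraic set of codimension at least $j$. By Wongkew's theorem~\cite{Won}, there is a constant $C_V$ such that, for every ball $U$ of radius $\varrho$ and every $0<\delta\leq\varrho$,
\begin{equation}
\label{eq:tube}
\vol\{\y\in U:\dist(\y,V)\leq\delta\}\leq C_V\,\delta^j\varrho^{m-j}.
\end{equation}
We also use a standard \emph{averaging property}. If a bounded measurable map takes its values in a finite-dimensional convex cone containing $0$, then its integral against a finite positive measure lies in that cone, whether or not the cone is closed.

\section{Certificates along a penalty path}
\label{sec:cert}

\subsection{Definition and validity}
Introduce slack variables $\z\in\R^s$ and set
\[
\uu:=(\x,\z)\in\R^N,\qquad N:=n+s,\qquad D:=\max_{i,j}\{2,\deg f_i,\deg g_j\}.
\]
A point $\y$ lies in $f(\S)$ exactly when the vector
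\[
c(\uu,\y):=\bigl(\y-f(\x),\,g_1(\x)-z_1^2,\dots,g_s(\x)-z_s^2\bigr)\in\R^{m+s}
\]
vanishes for some $\uu$. With one more variable $t$, we define a penalty function and its partial derivatives:
\[
\Phi:=\sum_{i=1}^N\frac{u_i^{2D+2}}{2D+2}+t\,\|c\|^2,\qquad
\phi_i:=\frac{\partial\Phi}{\partial u_i}=u_i^{2D+1}+t\,\frac{\partial\|c\|^2}{\partial u_i}.
\]

\begin{definition}
\label{def:cone}
Let $\widehat\C_{k,r}$ be the cone of the polynomials
\begin{equation}
\label{eq:cert}
\sigma_0+\sum_{j=1}^s\sigma_jg_j+\sum_{j=1}^{s'}\sigma_j'b_j+\sum_{j=1}^{m+s}\lambda_jc_j+\sum_{j=1}^N\psi_j\phi_j,
\end{equation}
where $\sigma_j,\sigma_j'\in\Sigma[\x,\y]$, $\lambda_j\in\R[\uu,\y]$, $\psi_j\in\R[t,\uu,\y]$, and each summand has degree at most $2k$ in $(t,\uu)$ and at most $2r$ in $\y$. We set $\C_{k,r}:=\widehat\C_{k,r}\cap\R[\y]$.
\end{definition}

It is essential that $t$ occurs only in the last sum. The cones $\C_{k,r}$ are convex, increase with $k$ and $r$, and satisfy
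\begin{equation}
\label{eq:module}
\Q_r(\B)\subset\C_{k,r},\qquad\Sigma_{r'}[\y]\cdot\C_{k,r}\subset\C_{k,r+r'}.
\end{equation}

\begin{lemma}
\label{lem:valid}
For every $\y^0\in\F$ there is a linear form $L$ on $\R[t,\uu,\y]$ that is nonnegative on all the cones $\widehat\C_{k,r}$ and satisfies $L(v)=v(\y^0)$ for $v\in\R[\y]$. In particular, every element of $\C_{k,r}$ is nonnegative on $\F$.
\end{lemma}

\begin{proof}
Choose $\uu^0$ with $c(\uu^0,\y^0)=0$. For $t>0$ the coercive function $\Phi(t,\cdot,\y^0)$ has a minimizer $\uu^t$, and
\[
\Phi(t,\uu^t,\y^0)\leq\Phi(t,\uu^0,\y^0)=\Phi(0,\uu^0,\y^0).
\]
Hence $\uu^t$ stays bounded and $c(\uu^t,\y^0)\to0$ as $t\to\infty$. Let $\uu^*=(\x^*,\z^*)$ be a limit point. Then $c(\uu^*,\y^0)=0$, so $\x^*\in\S$.

Let $I$ be the ideal of $\R[t,\uu,\y]$ generated by the $\phi_j$. Its elements vanish at all the points $(t,\uu^t,\y^0)$. Those that do not involve $t$ therefore vanish at $(\uu^*,\y^0)$. Thus $L(p+q):=p(\uu^*,\y^0)$, for $p\in\R[\uu,\y]$ and $q\in I$, is a well defined linear form on $\R[\uu,\y]+I$. It is nonnegative on each summand of~\eqref{eq:cert}, and any linear extension has the required properties.
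\end{proof}

\subsection{A compact model}
Set
\begin{equation}
\label{eq:k0}
\Delta:=(2D+1)^N,\qquad k_0:=2ND\Delta.
\end{equation}

\begin{lemma}
\label{lem:elim}
For each $i=1,\dots,n$ there is a polynomial
\[
p_i=\alpha_i(\y)\,x_i^\Delta+\sum_{l<\Delta}\alpha_{il}(\y)\,x_i^l,\qquad\alpha_i\neq0,
\]
that can be written as $\sum_j\lambda_jc_j+\sum_j\psi_j\phi_j$, where $\lambda_j\in\R[\uu,\y]$, $\psi_j\in\R[t,\uu,\y]$ and each summand has degree at most $2\Delta(ND+1)$ in $(t,\uu)$.
\end{lemma}

\begin{proof}
Give weight $1$ to each $u_j$, weight $2$ to $t$ and weight $0$ to $\y$. Since $\partial\|c\|^2/\partial u_j$ has degree at most $2D-1$ in $\uu$, the polynomial $\phi_j$ has weight $2D+1$. Replacing a factor $u_j^{2D+1}$ of a monomial by $u_j^{2D+1}-\phi_j$ lowers the degree in $\uu$ and does not raise the weight.

Let $\mathbf m$ be the column of the $\Delta$ monomials in $\uu$ whose exponents are all at most $2D$, with first entry $1$. The entries of $x_i\mathbf m$ have weight at most $\omega:=2ND+1$. Repeated replacement gives
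\[
(x_i\,\mathrm{Id}-M)\,\mathbf m=\sum_j\phi_j\,\mathbf n_j,
\]
where $M$ is a square matrix over $\R[t,\y]$, the $\mathbf n_j$ are polynomial columns, and the entries of $M$ and of $\phi_j\mathbf n_j$ have weight at most $\omega$. Multiplying by the first row of the adjugate of $x_i\,\mathrm{Id}-M$, we obtain
\begin{equation}
\label{eq:chi}
\chi:=\det(x_i\,\mathrm{Id}-M)=\sum_j\Bigl(\sum_{l\geq0}t^l\psi_{jl}\Bigr)\phi_j,\qquad\psi_{jl}\in\R[\uu,\y],
\end{equation}
where every $t^l\psi_{jl}\phi_j$ has weight at most $\Delta\omega$.

The polynomial $\chi\in\R[t,x_i,\y]$ is monic of degree $\Delta$ in $x_i$, so it is nonzero. Let $e$ be its degree in $t$, and let $p\in\R[x_i,\y]\setminus\{0\}$ be the coefficient of $t^e$. In~\eqref{eq:chi}, keep the terms of degree at least $e$ in $t$ and divide by $t^e$. With $\psi_{j,-1}:=0$, this gives
\[
p=\sum_j\psi_{j,e-1}\frac{\partial\|c\|^2}{\partial u_j}+\sum_j\Bigl(\sum_{l\geq e}t^{l-e}\psi_{jl}\Bigr)\phi_j.
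\]
Since $\partial\|c\|^2/\partial u_j=2\sum_lc_l\,\partial c_l/\partial u_j$, the first sum is a combination of the $c_l$ with multipliers free of $t$. All summands have weight at most $\Delta\omega$. Finally, multiply $p$ by the power of $x_i$ that brings its degree in $x_i$ to $\Delta$. The weights, and hence the degrees in $(t,\uu)$, are then at most $\Delta(\omega+1)$.
\end{proof}

\begin{proposition}
\label{prop:model}
There are a nonzero polynomial $P\in\R[\y]$, an integer $\kappa$ and a compact set $\K\subset\R^n\times\B$ with an Archimedean description such that:
\begin{enumerate}
\item the projection $\G$ of $\K$ on $\R^m$ is contained in $\F\cup\{P=0\}$;
\item $\Q_\ell(\K)\cap\R[\y]\subset\C_{k_0,\kappa\ell}$ for every $\ell\geq1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $P:=\alpha_1\cdots\alpha_n$. We introduce variables $\xi=(\xi_1,\dots,\xi_n)$, write $\xi/\alpha$ for $(\xi_i/\alpha_i(\y))_i$, and define the following elements of $\R[\xi,\y]$:
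\begin{align*}
\pi_i&:=\xi_i^\Delta+\sum_{l<\Delta}\alpha_{il}\,\alpha_i^{\Delta-1-l}\,\xi_i^l,&&i=1,\dots,n,\\
\tilde g_j&:=P^{2D}g_j(\xi/\alpha),&&j=1,\dots,s,\\
\tilde c_j&:=P^{2D}\bigl(y_j-f_j(\xi/\alpha)\bigr),&&j=1,\dots,m.
\end{align*}
The substitution $\xi_i=\alpha_i(\y)x_i$ acts on them by
\begin{equation}
\label{eq:subst}
\pi_i\mapsto\alpha_i^{\Delta-1}p_i,\qquad\tilde g_j\mapsto P^{2D}g_j,\qquad\tilde c_j\mapsto P^{2D}c_j.
\end{equation}
Let $(\pi)$ be the ideal generated by the $\pi_i$. Each $\pi_i$ is monic in $\xi_i$, so the set $\{b_1\geq0,\ \pi_1=\dots=\pi_n=0\}$ is compact. Schm\"udgen's theorem gives a constant $R'>0$ with
\begin{equation}
\label{eq:bounded}
R'-\|\xi\|^2\in\Sigma[\xi,\y]+b_1\Sigma[\xi,\y]+(\pi).
\end{equation}
We define
\[
\K:=\{(\xi,\y):R'-\|\xi\|^2\geq0,\ b_j\geq0,\ \tilde g_j\geq0,\ \tilde c_j=0\text{ for all }j\}.
\]
This description is Archimedean by Assumption~\ref{hyp:B}.

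\begin{enumerate}
\item If $(\xi,\y)\in\K$ and $P(\y)\neq0$, then $\x:=\xi/\alpha$ lies in $\S$ and $f(\x)=\y\in\B$.

\item We first describe division by the $\pi_i$. Let $\kappa_1\geq1$ bound their degrees in $\y$. Give weight $\kappa_1$ to each $\xi_i$ and weight $1$ to each $y_j$. Replacing a factor $\xi_i^\Delta$ by $\xi_i^\Delta-\pi_i$ lowers the degree in $\xi$ and does not raise the weight. So every $q\in\R[\xi,\y]$ can be written as
\[
q=\bar q+\sum_i\theta_i\pi_i,
\]
where $\bar q$ has degree less than $\Delta$ in each $\xi_i$, and neither $\bar q$ nor any $\theta_i\pi_i$ exceeds $q$ in weight or in degree in $\xi$. The $\pi_i$ are monic in separate variables, so the monomials in $\xi$ with exponents less than $\Delta$ form a basis of $\R[\xi,\y]/(\pi)$ over $\R[\y]$. Hence $\bar q=0$ whenever $q\in(\pi)$.

Now let $v\in\Q_\ell(\K)\cap\R[\y]$. Inserting a fixed representation~\eqref{eq:bounded} in its certificate gives
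\[
v\equiv\sigma_0+\sum_j\sigma_j\tilde g_j+\sum_j\sigma_j'b_j+\sum_j\lambda_j\tilde c_j\quad\text{modulo }(\pi),
\]
with $\sigma_j,\sigma_j'$ SOS and all degrees $O(\ell)$. Replace each $\lambda_j$, and each polynomial that is squared in a $\sigma_j$ or a $\sigma_j'$, by its remainder. The congruence is preserved. The summands now have weight $O(\ell)$ and degree at most $2n(\Delta-1)+D$ in $\xi$. By division, the difference of the two sides equals $\sum_i\theta_i\pi_i$, where each $\theta_i\pi_i$ obeys the same two bounds.

Apply the substitution~\eqref{eq:subst} to this identity and expand each $p_i$ by Lemma~\ref{lem:elim}. Since $P^{2D}$ is a square, we obtain a representation of $v$ of the form~\eqref{eq:cert}. Its summands have degree $O(\ell)$ in $\y$. Their degree in $(t,\uu)$ is at most
\[
2n(\Delta-1)+D-\Delta+2\Delta(ND+1)\leq2\Delta(ND+n+1)\leq2k_0,
\]
because $D\leq\Delta$ and $n+1\leq ND$.\qedhere
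\end{enumerate}
\end{proof}

\section{Approximation of the indicator function}
\label{sec:ind}
We write $\C_r:=\C_{k_0,r}$. The estimates below use these cones only through~\eqref{eq:module} and Proposition~\ref{prop:model}, and both statements are preserved by a dilation of $\y$. In the proofs of this section we may therefore take $R=1/4$. We set $\A:=\{\ba\in\R^m:\|\ba\|\leq1/2\}$.

\subsection{Certified balls and kernels}
The boundary $\partial\F$ is semi-algebraic of dimension less than $m$. So there is a nonzero square-free $H\in\R[\y]$ whose real zero set $\Y$ contains $\partial\F$, $\{P=0\}$ and the origin. Put $\eta(\ba):=\dist(\ba,\Y)$, which is at most $1/2$ on $\A$. An open ball that misses $\Y$ and contains a point outside $\F$ misses $\F$, by connectedness. It then misses $\G$ as well.

By~\eqref{eq:tube}, $\vol\{\ba\in\A:\eta(\ba)\leq\delta\}=O(\delta)$. Summing over the ranges $2^j/r<\eta\leq2^{j+1}/r$ gives
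\begin{equation}
\label{eq:layer}
\int_\A\min\{1,(r\eta(\ba))^{-2}\}\,d\ba=O(1/r).
\end{equation}

\begin{lemma}
\label{lem:balls}
For all large $r$ there is a closed set $\E_r\subset\A$ with $\vol\E_r=O(1/r)$ such that every $\ba\in\A\setminus(\F\cup\E_r)$ satisfies
\[
\eta(\ba)>1/r\qquad\text{and}\qquad\|\y-\ba\|^2-\eta(\ba)^2/4\in\C_r.
\]
\end{lemma}

\begin{proof}
Let $\epsilon_r:=C_1r^{-2}\log^4r$, where $C_1$ is a large constant. Suppose that an open ball of center $\ba'$ and radius $\varrho$ misses $\G$, with $\|\ba'\|\leq2$ and $\varrho\leq1$. Theorem~\ref{th:ZG} on $\K$ and Proposition~\ref{prop:model} give, for large $r$ and uniformly in $\ba'$ and $\varrho$,
\begin{equation}
\label{eq:ball}
\|\y-\ba'\|^2-\varrho^2+\epsilon_r\in\C_r.
\end{equation}
This handles the points at distance more than $2\sqrt{\epsilon_r}$ from $\Y$. For closer points we use a larger ball tangent to $\Y$, which exists away from the singular points.

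\emph{The exceptional set.} Let $\Y':=\{H=0,\ \nabla H=0\}$. As $H$ is square-free, $\Y'$ is empty or has codimension at least two. We use the convention $\dist(\cdot,\emptyset)=\infty$. Let $\Lambda>0$ bound the operator norm of the Hessian of $H$ on $\{\|\y\|\leq3\}$. There is $\vartheta\in(0,1/2)$ such that, with $\gamma:=r^{-\vartheta}$ and $r$ large,
\begin{equation}
\label{eq:loj}
\be\in\Y,\quad\|\be\|\leq1,\quad\dist(\be,\Y')\geq\gamma/2\quad\Longrightarrow\quad\|\nabla H(\be)\|\geq\Lambda r^{-1/2}.
\end{equation}
This follows from compactness if $\Y'$ is empty. Otherwise it follows from the {\L}ojasiewicz inequality~\cite[Corollary 2.6.7]{BCR}, which bounds a power of $\dist(\cdot,\Y')$ by a multiple of $\|\nabla H\|$ on $\{\be\in\Y:\|\be\|\leq1\}$. Define
\[
\E_r:=\{\ba\in\A:\eta(\ba)\leq1/r\}\cup\{\ba\in\A:\eta(\ba)\leq2\sqrt{\epsilon_r},\ \dist(\ba,\Y')\leq\gamma\}.
\]

The first part has volume $O(1/r)$. For the second, take a maximal $\gamma$-separated subset of $\{\ba\in\A:\dist(\ba,\Y')\leq\gamma\}$. The open balls of radius $\gamma/2$ around its points are disjoint and lie within $2\gamma$ of $\Y'$. By~\eqref{eq:tube} there are $O(\gamma^{2-m})$ of them. The concentric balls of radius $\gamma$ cover the second part. By~\eqref{eq:tube} for $\Y$, each meets it in volume $O(\sqrt{\epsilon_r}\,\gamma^{m-1})$. The total is $O(\sqrt{\epsilon_r}\,\gamma)=O(r^{-1-\vartheta}\log^2r)=O(1/r)$.

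\emph{The certificate.} Let $\ba\in\A\setminus(\F\cup\E_r)$ and $\eta:=\eta(\ba)>1/r$. If $\eta>2\sqrt{\epsilon_r}$, apply~\eqref{eq:ball} with $\ba'=\ba$ and $\varrho=\eta$, and add a nonnegative constant.

Otherwise $\dist(\ba,\Y')>\gamma$. Set $\varrho:=r^{-1/2}$ and let $\be$ be a point of $\Y$ nearest to $\ba$. For large $r$ we have $\eta<\min\{\varrho,\gamma/2\}$, so~\eqref{eq:loj} gives $\|\nabla H(\be)\|\geq\Lambda\varrho$. The unit vector $\nu:=(\ba-\be)/\eta$ is then parallel to $\nabla H(\be)$. Put $\ba':=\be+\varrho\nu$. If $\|\y-\ba'\|<\varrho$, then $\|\y-\be\|^2<2\varrho\langle\y-\be,\nu\rangle$, and Taylor's formula gives
\[
|H(\y)|\geq\Lambda\varrho\langle\y-\be,\nu\rangle-\tfrac\Lambda2\|\y-\be\|^2>0.
\]
This open ball misses $\Y$ and contains $\ba$, so~\eqref{eq:ball} applies to it. Let $\varrho':=\varrho-\eta/2$. For large $r$ we have $\varrho^2-\varrho'^2\geq\frac34\varrho\eta\geq\frac34r^{-3/2}\geq\epsilon_r$. Therefore
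\[
\|\y-\ba'\|^2-\varrho'^2\in\C_r.
\]
Finally let $\tau:=\eta/(2\varrho')\in(0,1)$, so that $\|\ba-\ba'\|=(1-\tau)\varrho'$. The triangle inequality and convexity of the square give $\|\y-\ba'\|^2\leq\|\y-\ba\|^2/\tau+(1-\tau)\varrho'^2$. Hence the quadratic polynomial
\[
\|\y-\ba\|^2-\eta^2/4-\tau\bigl(\|\y-\ba'\|^2-\varrho'^2\bigr)
\]
is nonnegative on $\R^m$. It is thus SOS, and the lemma follows.
\end{proof}

We will combine these quadratic certificates by means of a kernel. Let $\mu$ be the probability measure on $[-1,1]^m$ with density $\prod_i\pi^{-1}(1-a_i^2)^{-1/2}$. This density is at least $\pi^{-m}$, and it is bounded on $\A$.

\begin{lemma}
\label{lem:kernel}
There are polynomials $K_r(\ba,\y)$ with $K_r(\ba,\cdot)\in\Sigma_{mr}[\y]$ for all $\ba\in[-1,1]^m$ such that, uniformly in $\y\in\B$ and $\ba\in[-1,1]^m$:
\begin{enumerate}
\item $\int K_r(\ba,\cdot)\,d\mu(\ba)-1$ lies in $\Sigma_{mr}[\y]$ and is $O(r^{-2})$ on $\B$;
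\item $\int\|\y-\ba\|^2K_r(\ba,\y)\,d\mu(\ba)=O(r^{-2})$;
\item $\int_\B K_r(\ba,\y)\,d\y=O(1)$ and $\int_\B\|\y-\ba\|^2K_r(\ba,\y)\,d\y=O(r^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Jackson kernel
\[
j_r(\beta):=\frac{3}{r(2r^2+1)}\Bigl(\frac{\sin(r\beta/2)}{\sin(\beta/2)}\Bigr)^4
\]
is an even trigonometric polynomial of degree $2r-2$ and mean $1$. It satisfies $0\leq j_r\leq2r$ and $\int_{-\pi}^\pi\beta^2j_r(\beta)\,d\beta=O(r^{-2})$. The formula
\[
J(\cos\beta,\cos\beta'):=\tfrac12\bigl(j_r(\beta-\beta')+j_r(\beta+\beta')\bigr)
\]
defines a symmetric polynomial of degree at most $2r$ in each variable, with $0\leq J\leq2r$ on $[-1,1]^2$. For $|y|\leq1$, the integral of $J(a,y)$ against the arcsine law in $a$ is $1$. That of $(y-a)^2J(a,y)$ is $O(r^{-2})$, because the cosine is $1$-Lipschitz.

For $|a|\leq1\leq|y|$, the extremal property of Chebyshev polynomials gives $|J(a,y)|\leq2r(2y)^{2r}$. So $J(a,y)+2r(2y)^{2r}$ is nonnegative for all real $y$, hence SOS in $y$. Define
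\[
K_r(\ba,\y):=\prod_{i=1}^m\bigl(J(a_i,y_i)+2r(2y_i)^{2r}\bigr).
\]
Its integral against $\mu$ is $\prod_i(1+2r(2y_i)^{2r})$. This proves item~1, since $|y_i|\leq1/4$ on $\B$. For $\y\in\B$, the kernel differs from $\prod_iJ(a_i,y_i)$ by $O(r^m4^{-r})$, which gives item~2. Item~3 follows in the same way from the symmetry of $J$ and the bound $d\y\leq\pi^md\mu(\y)$.
\end{proof}

\subsection{The semidefinite hierarchy}
For $k,r\geq1$, consider the semidefinite program
\begin{equation}
\label{eq:sos}
\begin{aligned}
d^*_{k,r}:=\inf_{w\in\R_{2r}[\y]}\quad&\int_\B w(\y)\,d\y\\
\text{s.t.}\quad&w-1\in\C_{k,r},\\
&w\in\Q_r(\B).
\end{aligned}
\end{equation}
The constant $w=1$ is always feasible. The unknown of the dual moment program is a linear form $L$ on the polynomials that satisfy the degree bounds of Definition~\ref{def:cone}:
\begin{equation}
\label{eq:mom}
\begin{aligned}
p^*_{k,r}:=\sup_L\quad&L(1)\\
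\text{s.t.}\quad&L\geq0\ \text{ on }\widehat\C_{k,r},\\
&L(q)\leq\textstyle\int_\B q\,d\y\ \text{ for all }q\in\Q_r(\B).
\end{aligned}
\end{equation}

\begin{theorem}
\label{th:main}
Let $\S$ be any set of the form~\eqref{eq:S}, let $f$ be any polynomial map, and let Assumption~\ref{hyp:B} hold. There is a constant $C$ such that items 1 and 2 hold for all $r\geq1$ and all $k\geq k_0=2ND(2D+1)^N$.
\begin{enumerate}
\item The optimal values satisfy
\[
\vol\F\leq p^*_{k,r}\leq d^*_{k,r}\leq\vol\F+C/r.
\]
\item Let $w_r$ be feasible for~\eqref{eq:sos} with cost at most $d^*_{k,r}+1/r$, and let $\F_r:=\{\y\in\B:w_r(\y)\geq1\}$. Then $\F_r\supset\F$ and
\[
\vol(\F_r\setminus\F)\leq\int_\B|w_r-\mathbf 1_\F|\,d\y\leq\frac{C+1}r.
\]
\item The $L_1$ rate is optimal. If $\B$ is convex and both $\F$ and $\B\setminus\F$ have nonempty interior, then every sequence of polynomials $w_r\in\R_{2r}[\y]$ satisfies
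\[
\liminf_{r\to\infty}\ r\int_\B|w_r-\mathbf 1_\F|\,d\y>0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
~
\begin{enumerate}
\item Feasible $L$ and $w$ satisfy $L(1)\leq L(w)\leq\int_\B w\,d\y$, so $p^*_{k,r}\leq d^*_{k,r}$. Consider the restrictions to $\R_{2r}[\y]$ of the linear forms that are nonnegative on $\widehat\C_{k,r}$. They form a convex cone, which contains the evaluations at the points of $\F$ by Lemma~\ref{lem:valid}. By the averaging property it contains $q\mapsto\int_\F q\,d\y$. Hence $p^*_{k,r}\geq\vol\F$.

For the upper bound, let $r$ be large. For $\ba\in[-1,1]^m$ define the SOS polynomial
\[
q_\ba(\y):=\begin{cases}
1&\text{if }\ba\in\F\cup\E_r,\\
4\|\y-\ba\|^2/\eta(\ba)^2&\text{if }\ba\in\A\setminus(\F\cup\E_r),\\
16\|\y-\ba\|^2&\text{if }\ba\notin\A.
\end{cases}
\]
In each case $q_\ba-1\in\C_r$. The second case is Lemma~\ref{lem:balls}. In the third,
\[
q_\ba-1=16\,b_1+32\|\y-\ba/2\|^2+(8\|\ba\|^2-2)\in\Q_1(\B).
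\]
For fixed $r$, the coefficients of $q_\ba$ are bounded measurable functions of $\ba$. Set
\[
w(\y):=\int K_r(\ba,\y)\,q_\ba(\y)\,d\mu(\ba).
\]
Then $w\in\Sigma_{mr+1}[\y]$. By~\eqref{eq:module}, Lemma~\ref{lem:kernel} and the averaging property,
\[
w-1=\int K_r(\ba,\cdot)(q_\ba-1)\,d\mu(\ba)+\Bigl(\int K_r(\ba,\cdot)\,d\mu(\ba)-1\Bigr)\in\C_{(m+1)r}.
\]
So $w$ is feasible at order $(m+1)r$. We split $\int_\B w\,d\y$ according to the position of $\ba$ and apply Lemma~\ref{lem:kernel} to each part.
\begin{itemize}
\item Consider $\ba\in\F$. If $\y\in\F$, then $\int_\F K_r(\ba,\y)\,d\mu(\ba)\leq1+O(r^{-2})$. If $\y\in\B\setminus\F$, then $\|\y-\ba\|\geq\eta(\y)$ for all $\ba\in\F$, so this integral is $O(\min\{1,(r\eta(\y))^{-2}\})$. By~\eqref{eq:layer}, the contribution is at most $\vol\F+O(1/r)$.
\item The points $\ba\in\E_r$ contribute $O(\mu(\E_r))=O(1/r)$.
\item The other points of $\A$ satisfy $r\eta(\ba)>1$ and $\int_\B K_r\,q_\ba\,d\y=O((r\eta(\ba))^{-2})$. By~\eqref{eq:layer}, they contribute $O(1/r)$.
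\item The points $\ba\notin\A$ contribute $O(r^{-2})$.
\end{itemize}
Thus $d^*_{k_0,(m+1)r}\leq\vol\F+O(1/r)$ for large $r$. Since $d^*_{k,r}$ is at most $\vol\B$ and is nonincreasing in $k$ and $r$, the bound extends to all $k\geq k_0$ and $r\geq1$.

\item Lemma~\ref{lem:valid} and the constraint $w_r\in\Q_r(\B)$ give $w_r\geq\mathbf 1_\F$ on $\B$. Hence $\F_r\supset\F$, and the $L_1$ error equals $\int_\B w_r\,d\y-\vol\F\leq(C+1)/r$. On $\F_r\setminus\F$ the integrand $|w_r-\mathbf 1_\F|$ is at least $1$.

\item Let $U_{2r+1}$ be the Chebyshev polynomial of the second kind. Its sign is orthogonal on $[-1,1]$ to the polynomials of degree at most $2r$. Every such polynomial $p$ therefore satisfies the classical bound
\begin{equation}
\label{eq:step}
\int_{-1}^1|p-\mathbf 1_{[0,1]}|\geq\Bigl|\int_0^1\sgn U_{2r+1}\Bigr|=\tan\frac\pi{4r+4}.
\end{equation}
Choose open balls of equal radius in $\F$ and in $\B\setminus\F$. Consider the lines that meet them and are parallel to the segment joining their centers. Each such line meets $\B$ in an interval. On this interval $\mathbf 1_\F$ is a step function with finitely many steps, and it is not constant almost everywhere. So it has a jump. By~\eqref{eq:step}, rescaled to a small interval centered at the jump, $r$ times the $L_1$ error on the line has a positive lower limit. The theorem of Fubini and the lemma of Fatou give the claim.\qedhere
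\end{enumerate}
\end{proof}

Convergence without a rate does not depend on Theorem~\ref{th:ZG}. The set $\G$ is compact with $\vol\G\leq\vol\F$. So there are polynomials $w>\mathbf 1_\G$ on $\B$ whose integrals exceed $\vol\F$ by arbitrarily little. By Putinar's theorem on $\K$ and on $\B$, and by Proposition~\ref{prop:model}, each of them is feasible for~\eqref{eq:sos} when $k\geq k_0$ and $r$ is large.

\section{Approximation of the distance function}
\label{sec:dist}
A small excess volume does not prevent $\F_r$ from having thin pieces far from $\F$. We remove them by applying Theorem~\ref{th:main} to the epigraph of the distance function. Suppose that $\F\neq\emptyset$, and write $\delta_\F:=\dist(\cdot,\F)$. Define
\begin{align*}
\hat\S&:=\{(\x,\be,\tau)\in\R^{n+m+1}:\x\in\S,\ f(\x)\in\B,\ \tau\geq0,\ \tau^2\geq\|\be\|^2\},\\
\hat f(\x,\be,\tau)&:=(f(\x)+\be,\tau),\\
\hat\B&:=\{\y:\|\y\|\leq2R\}\times[0,3R],
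\end{align*}
with a redundant ball constraint in the description of $\hat\B$. Let $\hat w_r$ be given by item~2 of Theorem~\ref{th:main} for these data. Let $\gamma_r:=R\,r^{-1/(m+1)}$ and let $W_r\subset\R^m$ be the ball of radius $\gamma_r$ centered at the origin. We define two polynomials of degree at most $2r$:
\begin{align*}
q_r(\y)&:=\int_0^{3R}2\tau\,\bigl(\hat w_r(\y,\tau)-1\bigr)\,d\tau,\\
v_r(\y)&:=\gamma_r+\frac1{\vol W_r}\int_{W_r}\int_0^{3R}\bigl(\hat w_r(\y+\be,\tau)-1\bigr)\,d\tau\,d\be.
\end{align*}

\begin{theorem}
\label{th:dist}
Let Assumption~\ref{hyp:B} hold, and let $\S$ and $f$ be arbitrary with $\F\neq\emptyset$.
\begin{enumerate}
\item One has $q_r\geq-\delta_\F^2$ on $\B$ and $\int_\B|q_r+\delta_\F^2|\,d\y=O(1/r)$. The sets $\{\y\in\B:q_r(\y)\geq0\}$ contain $\F$, and their volumes tend to $\vol\F$.
\item One has $0\leq v_r+\delta_\F=O(r^{-1/(m+1)})$ uniformly on $\B$. The sets $\{\y\in\B:v_r(\y)\geq0\}$ contain the closure of $\F$, and their Hausdorff distance to it is $O(r^{-1/(m+1)})$.
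\end{enumerate}
\end{theorem}

\begin{proof}
Let $\hat\F:=\hat f(\hat\S)\cap\hat\B$. A point $(\y,\tau)\in\hat\B$ lies in $\hat\F$ if $\tau>\delta_\F(\y)$, and outside $\hat\F$ if $\tau<\delta_\F(\y)$. Also $\delta_\F(\y)\leq3R$ when $\|\y\|\leq2R$. By Theorem~\ref{th:main}, the function $\zeta_r:=\hat w_r-\mathbf 1_{\hat\F}$ is nonnegative on $\hat\B$ and has integral $O(1/r)$.
\begin{enumerate}
\item We have $q_r(\y)+\delta_\F(\y)^2=\int_0^{3R}2\tau\,\zeta_r(\y,\tau)\,d\tau$. This gives the inequality, the $L_1$ bound and the inclusion. For fixed $\epsilon>0$, the points of $\B$ with $q_r\geq0$ and $\delta_\F\geq\epsilon$ have volume $O(\epsilon^{-2}/r)$. Since $\partial\F$ has measure zero, $\vol\{\delta_\F<\epsilon\}\to\vol\F$ as $\epsilon\to0$. Convergence in volume follows.

\item We have $\int_0^{3R}(\hat w_r-1)\,d\tau=-\delta_\F+\int_0^{3R}\zeta_r\,d\tau$. For $\y\in\B$, average this identity over $\y+W_r$. Since $\delta_\F$ is $1$-Lipschitz, we obtain
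\[
0\leq v_r(\y)+\delta_\F(\y)\leq2\gamma_r+O\bigl(r^{-1}\gamma_r^{-m}\bigr)=O(r^{-1/(m+1)}).
\]
The lower bound gives $v_r\geq0$ on the closure of $\F$. The upper bound controls $\delta_\F$ wherever $v_r\geq0$.\qedhere
\end{enumerate}
\end{proof}

\section{Computational considerations}
\label{sec:compl}
\subsection{Size of the programs}
Program~\eqref{eq:sos} is written directly from $f$, the $g_j$ and the $b_j$. It requires neither a generic choice nor a symbolic elimination. The certificate~\eqref{eq:cert} has $s+s'+1$ semidefinite blocks, each of size at most
\[
\binom{n+k}{n}\binom{m+r}{m},
\]
and it gives at most $\binom{N+1+2k}{N+1}\binom{m+2r}{m}$ linear equations. The constraint $w\in\Q_r(\B)$ adds $s'+1$ blocks of size at most $\binom{m+r}{m}$.

For fixed data and $k=k_0$, all blocks have size $O(r^m)$. An excess volume $\epsilon$ is thus reached with blocks of size $O(\epsilon^{-m})$. In~\cite{MHL}, Method~1 and the lifted Method~2 have blocks of order $r^{n+m}$, and the plain Method~2 has blocks of order $r^{\max\{n,m\}}$. The gain is asymptotic, since our constant grows quickly with $n$ and $s$.

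\subsection{Choice of the degrees}
By Lemma~\ref{lem:valid}, the inclusion $\F_r\supset\F$ holds for every $k$, so one can start with small values. The diagonal choice $k=r$ also converges at the rate $O(1/r)$. With this choice, every feasible point of the lifted Method~2 of~\cite[Section 5.1]{MHL} is feasible for~\eqref{eq:sos}, with all $\psi_j=0$. For compact $\S$, the volume bound $d^*_{r,r}$ is therefore at least as tight as the bound of that method.

\section{Application examples}
\label{sec:ex}
\subsection{Projection of a half-space}
\begin{example}
\label{ex:half}
Let $g:=x_1(1+x_2^2)$, $\S:=\{\x\in\R^3:g(\x)\geq0\}$ and $f(\x):=x_1$. Let $\B=[-1,1]$ be described by $b:=1-y^2$. Then $\F=[0,1]$, and the gradient of $g$ vanishes nowhere.
\end{example}

The methods of~\cite{MHL} fail here, even if products of constraints and denominators $(1+\|\x\|^2)^e$ are allowed. Each of them returns a set $\{y\in\B:v(y)\geq0\}$. After the substitution $y=x_1$, its certificate has the form
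\[
(1+\|\x\|^2)^e\,v(x_1)=\sigma_0+\sigma_1g+\sigma_2\,b(x_1)+\sigma_3\,g\,b(x_1),\qquad\sigma_j\in\Sigma[\x].
\]
The four summands are nonnegative on $(0,1)\times\R^2$, so their leading terms in $x_3$ cannot cancel. Each $\sigma_j$ thus has degree at most $2e$ in $x_3$, and its coefficient $\bar\sigma_j$ of $x_3^{2e}$ is SOS. Comparing these coefficients gives
\[
v(x_1)=\bar\sigma_0+\bar\sigma_1g+\bar\sigma_2\,b(x_1)+\bar\sigma_3\,g\,b(x_1).
\]
By the same argument, no summand here depends on $x_2$. This forces $\bar\sigma_1=\bar\sigma_3=0$. Hence $v\geq0$ on $[-1,1]$, and the approximation is all of $\B$ at every order.

The penalty terms remove this obstruction. Here $\uu=(x_1,x_2,x_3,z)$, $D=3$ and
\[
\phi_2=x_2^7+4t(g-z^2)x_1x_2,\qquad\phi_4=z^7-4t(g-z^2)z.
\]
The combination $x_1x_2z\,(z\phi_2+x_1x_2\phi_4)=x_1x_2^8z^2+x_1^2x_2^2z^8$ is free of $t$. Modulo $g-z^2$ it equals
\[
\Theta:=x_1^2x_2^8(1+x_2^2)+x_1^6x_2^2(1+x_2^2)^4,
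\]
and $\Theta-x_1^6x_2^2$ is SOS. The identity
\[
x_1^7=x_1^6\,g+\tfrac12x_1^6x_2^2\bigl((1-x_1)^2+b(x_1)\bigr)+(\Theta-x_1^6x_2^2)-\Theta
\]
then shows, modulo $y-x_1$, that $y^7\in\C_{k,r}$ for large $k$ and $r$. The certified inequality $y^7\geq0$ describes $\F$ exactly within $\B$.

\subsection{General semi-algebraic sets and maps}
A strict inequality $g>0$ holds if and only if $gz^2=1$ for some real $z$. Finite intersections and unions of real algebraic sets are algebraic. So every semi-algebraic set, given by a Boolean combination of polynomial inequalities, is the projection of an explicit real algebraic set. That set is often unbounded even when the original one is bounded, which is harmless here. Applying the construction to a graph shows that Theorems~\ref{th:main} and~\ref{th:dist} cover the image of any semi-algebraic set under any semi-algebraic map. This includes discontinuous maps and rational maps with poles.

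\section{Discussion and conclusion}
The $L_1$ and volume convergence proved in~\cite{MHL} for compact sets extends to all semi-algebraic sets once the stationarity equations of one penalty function are added to the certificates. No interior or regularity hypothesis is needed, the $L_1$ rate for the indicator function is optimal, and the degree in the eliminated variables stays bounded.

In this generality we do not prove that the infimum in~\eqref{eq:sos} is attained, nor that the duality gap vanishes at each order. Theorem~\ref{th:main} applies to nearly optimal solutions and bounds the gap by $C/r$. The constant $C$ is not explicit, and we do not claim that $k_0$ or the rates of Theorem~\ref{th:dist} are optimal. We have not run numerical experiments, and it would be useful to learn how small $k$ can be taken in practice.

\end{document}
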